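\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\by}{\overline y}
\newcommand{\bu}{\overline u}
\newcommand{\bq}{\overline q}
\newcommand{\bL}{\overline L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Turnpike property in three dimensions]{Turnpike property for three-dimensional Navier--Stokes equations: a threshold for fully distributed controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the velocity tracking problem for the Navier--Stokes equations in a bounded domain of dimension two or three. The control acts on the whole domain and has weight $k$ in the cost, and the states are Leray--Hopf solutions. To each solution of the stationary optimality system we attach a number $\Theta$. If $k\Theta<1$, every optimal state has the exponential turnpike property, for initial and terminal data of any size, and it is a strong solution outside two layers whose length does not depend on the horizon. If $k\Theta>1$, the stationary solution is not a turnpike, even in time average. We give explicit conditions for the first case. In dimension three and for small $k$, we construct targets for which the second case holds at every stationary optimum.
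\end{abstract}

\maketitle

\section{Introduction}

This article concerns the optimal tracking of a fixed velocity field $x^d$ by an incompressible viscous fluid. The control is a body force acting on the whole domain. We ask when the optimal evolutions on a long interval $[0,T]$ stay exponentially close to a stationary optimum, except near $t=0$ and $t=T$. This behaviour is called the exponential \emph{turnpike property}.

Our starting point is the theorem of Zamorano \cite[Theorem 4.1]{Z} for two-dimensional flows. It assumes that the stationary optimal state $\by$ is small compared with the viscosity, that $\by-x^d$ is small, and that the initial perturbation lies in a stable subspace of the Oseen operator. It also assumes that the initial and terminal data are close to the stationary state and adjoint state. The conclusion is that some solution of the optimality system satisfies the turnpike estimate. As the problem is not convex, this does not by itself describe the minimizers.

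We prove a global theorem which holds also in dimension three, see Theorem \ref{main}. Let $k$ be the weight of the control in the cost. We define a finite number $\Theta$, which depends only on $\by$, the viscosity and the domain. If $k\Theta<1$, the turnpike estimate holds for every minimizer in the Leray--Hopf class and for all data of finite energy, with any rate below the spectral gap of the linearized optimality system. Outside two layers of bounded length, the minimizers are strong solutions, they satisfy the optimality system, and state and control obey the estimate in $H^1$. If $k\Theta>1$, the minimizers do not approach $\by$ even in time average, whatever the data. The case $k\Theta=1$ is not decided.

The inequality $k\Theta<1$ follows from the first two assumptions of \cite{Z}. It also holds for every target once $k$ is large, and for every target in the domain of the Stokes operator once $k$ is small, with no restriction on the Reynolds number (Theorem \ref{criteria}). For an open and dense set of parameters $(x^d,k)$, one of the two strict inequalities holds at the stationary optima (Theorem \ref{generic}). In every three-dimensional domain both alternatives occur (Theorem \ref{failure}).

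Exponential turnpike estimates for linear equations were proved by Porretta and Zuazua \cite{PZ13}. Local nonlinear results, based on the hyperbolicity of the optimality system, can be found in \cite{PZ16,TZ,TZZ,GSS}. Pighin \cite{P} treated the minimizers of semilinear heat problems with arbitrary initial data and small targets. Tr\'elat, Zeng and Zhang \cite{TZeZ} recently did the same for the viscous Burgers equation. These two papers allow localized controls, which we do not. For globally Lipschitz nonlinearities and targets which are steady states, see \cite{EGPZ}. All these works deal with well-posed state equations, and we know of no earlier turnpike theorem for the three-dimensional Navier--Stokes system.

In dimension three we have neither a control-to-state map nor, a priori, an adjoint state. A comparison trajectory must also rejoin the optimal one exactly, since continuous dependence on the data is not available. We therefore cut and glue trajectories only on short intervals where they are regular, which are provided by a quantitative form of Leray's classical argument. The optimality system is derived afterwards, in the region where the minimizer has been shown to be close to $\by$.

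Several of our tools are borrowed. Modifying the cost by the stationary multiplier, and relating turnpikes to the optimality of steady operation, is the dissipativity approach of \cite{FKJB,TZh}. Cutting and gluing is standard in variational turnpike theory \cite{Zas}. A global step followed by a local one is used in \cite{P,TZeZ}, and exponential weights are used in \cite{GSS}. Our upper bound for $\Theta$ is modelled on the background method of Doering and Constantin \cite{DC}.

The paper is organized in the following way. Section 2 collects the facts on the state equations and proves the cutting lemma. Section 3 introduces the control problems and the number $\Theta$. Section 4 contains the main theorem, and Section 5 examines its hypothesis. In Section 6 we construct the targets without turnpike.

\section{Mathematical Setting}

Let $\Om\subset\R^N$, $N\in\{2,3\}$, be a bounded domain of class $C^2$, and let $\mu>0$ be the viscosity. The spaces $H$ and $V$ are the closures, in $L^2$ and in $H^1_0$, of the divergence-free test fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $\|z\|_V=\|\nabla z\|$. Let $P$ be the Leray projector and $A=-P\Delta$ the Stokes operator, with domain $D(A)=H^2\cap V$ and first eigenvalue $\lambda_1$. We set
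\[
b(y,z,w)=\int_\Om (y\cdot\nabla)z\cdot w\,dx,\qquad B(y,z)=P(y\cdot\nabla)z,\qquad B(y)=B(y,y),
\]
\[
B'(y)z=B(y,z)+B(z,y),\qquad B'(y)^*q=P\big[(\nabla y)^Tq-(y\cdot\nabla)q\big].
\]
The form $b$ is bounded on $V^3$, with norm $c_\Om$, and $b(y,z,w)=-b(y,w,z)$. For $y\in D(A)$ and $z\in V$, the Sobolev and Agmon inequalities give
\begin{gather}
\|B(y,z)\|+\|B(z,y)\|+\|B'(y)^*z\|+\|B'(z)^*y\|\le C\|Ay\|\,\|z\|_V,\label{B}\\
\|B(y)\|\le C\|y\|_V^{3/2}\|Ay\|^{1/2},\qquad \|y\|_{L^\infty}\le C\|y\|^{1/4}\|Ay\|^{3/4}.\label{agmon}
\end{gather}
For a compact interval $I$ we put $W(I)=H^1(I;H)\cap L^2(I;D(A))\subset C(I;V)$, with
\[
\|z\|_{W(I)}^2=\sup_I\|z\|_V^2+\int_I\big(\|z_t\|^2+\|Az\|^2\big).
\]

\subsection{Nonstationary Navier--Stokes Problem}

The state equation, with the no-slip boundary condition, is
\begin{equation}\label{NS}
y_t+\mu Ay+B(y)=u.
\end{equation}
A pair $(y,u)$ is \emph{admissible} on $I=[t_0,t_1]$ if $u\in L^2(I;H)$ and $y$ is a Leray--Hopf solution. This means that $y\in L^2(I;V)$ is weakly continuous with values in $H$, that \eqref{NS} holds in $V'$, and that
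\begin{equation}\label{EI}
\tfrac12\|y(t)\|^2+\mu\int_s^t\|y\|_V^2\le\tfrac12\|y(s)\|^2+\int_s^t(u,y)\qquad\text{for all }t\in[s,t_1],
\end{equation}
both for $s=t_0$ and for almost every $s\in I$. A time $s$ for which \eqref{EI} holds is an \emph{energy time}. The solution is \emph{strong} if $y\in W(I)$. Every $y\in W(I)$ is admissible, with the control given by \eqref{NS}. A \emph{cycle} is an admissible pair with $t_0<t_1$ and $y(t_0)=y(t_1)$.

We use the classical theorems on weak existence, local strong existence and weak--strong uniqueness in the following form.

\begin{thm}[see Chapter III of \cite{T} and Chapter V of \cite{BF,S}]\label{classical}
\
\begin{enumerate}
\item For every $y_0\in H$ and $u\in L^2(I;H)$ there is an admissible pair $(y,u)$ with $y(t_0)=y_0$.
\item For every $M$ there are $\tau(M)>0$ and $C(M)$ with the following property. Let $s$ be an energy time of an admissible pair, let $t\in I$ with $0<t-s\le\tau(M)$, and assume $\|y(s)\|_V^2+\int_s^t\|u\|^2\le M$. Then $y$ is strong on $[s,t]$ and $\|y\|_{W([s,t])}\le C(M)$.
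\end{enumerate}
\end{thm}

\begin{rem}\label{glue}
Two admissible pairs on adjacent intervals, with the same state at the common endpoint, form an admissible pair. The restriction of an admissible pair to an interval starting at an energy time is admissible. Finally, if $y$ is strong on a nondegenerate closed interval, each point of that interval is an energy time. To see this, approximate the point by energy times in the interval and use the continuity of $\|y\|$ there. These three facts justify all the gluings below.
\end{rem}

\subsection{Stationary Navier--Stokes Problem}

A \emph{stationary pair} is a pair $(y,u)$ with $y\in D(A)$ and $u=\mu Ay+B(y)$. By elliptic regularity, this includes all stationary weak solutions with force in $H$. Testing with $y$ and then using \eqref{agmon}, we get
\begin{equation}\label{stat}
\mu\sqrt{\lambda_1}\,\|y\|_V\le\|u\|,\qquad \|Ay\|\le C\big(\|u\|+\|u\|^3\big).
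\end{equation}
Every stationary pair is a cycle.

\subsection{Oseen equation}

Fix a stationary pair $(\by,\bu)$, and let
\[
\cA=\mu A+B'(\by),\qquad \cA^*=\mu A+B'(\by)^*.
\]
By \eqref{B} and $\|z\|_V^2\le\|z\|\|Az\|$, both $\cA+\sigma$ and $\cA^*+\sigma$ are isomorphisms from $D(A)$ onto $H$ for large $\sigma$.

The next standard lemma follows from the Galerkin method, multiplication by $A\zeta$, and Gronwall's inequality. After reversing time it applies also to backward problems.

\begin{lem}\label{linear}
Let $G(t):V\to H$ be a measurable family of linear operators with norms at most $g(t)$, where $g\in L^2(I)$. For $f\in L^2(I;H)$ and $\zeta_0\in V$, the problem $\zeta_t+\mu A\zeta+G\zeta=f$, $\zeta(t_0)=\zeta_0$, has a unique solution in $W(I)$, and
\[
\|\zeta\|_{W(I)}^2\le C\Big(\|\zeta_0\|_V^2+\int_I\|f\|^2\Big).
\]
The constant depends only on $\mu$ and on a bound for $\|g\|_{L^2(I)}$.
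\end{lem}

Given an admissible pair $(y,u)$, we always write
\[
z=y-\by,\qquad v=u-\bu,\qquad E(I)=\int_I\big(\|z\|^2+\|v\|^2\big).
\]
Then, in $V'$,
\begin{equation}\label{zeq}
z_t+\cA z+B(z)=v.
\end{equation}
Test the equation of $y$ with $\by$, and that of $\by$ with $z$. Since $b(y,y,\by)+b(\by,\by,z)=-b(z,\by,z)$, the inequality \eqref{EI} is equivalent to
\begin{equation}\label{REI}
\tfrac12\|z(t)\|^2+\int_s^t\big(\mu\|z\|_V^2+b(z,\by,z)\big)\le\tfrac12\|z(s)\|^2+\int_s^t(v,z).
\end{equation}
As $|b(z,\by,z)|\le\|\by\|_{L^\infty}\|z\|\|z\|_V$, for every energy time $s$ and every $t\ge s$ we obtain
\begin{equation}\label{energy}
\|z(t)\|^2+\mu\int_s^t\|z\|_V^2\le\|z(s)\|^2+\int_s^t\big(\|v\|^2+C\|z\|^2\big).
\end{equation}

The following cutting lemma connects a weak solution to $\by$, in either direction, at a cost controlled by $E$. A \emph{window} is a closed interval of length one.

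\begin{lem}\label{cut}
Let $(y,u)$ be admissible on an interval containing the window $I=[t-1,t]$. The constants below do not depend on the pair or on $t$.
\begin{enumerate}
\item For every $K>0$ there are $\tau_K,C_K>0$ such that, if $E(I)\le K$, then $y$ is strong on an interval $I'\subset I$ of length $\tau_K$, and $\|z\|_{W(I')}^2\le C_KE(I)$.
\item In that case, let $\chi$ be one of the two affine maps of $I'$ onto $[0,1]$. Then $\by+\chi z$ is a strong solution on $I'$, whose control $\bu+v_\chi$ satisfies
\[
\int_{I'}\big(\|\chi z\|_V^2+\|v_\chi\|^2\big)\le C_KE(I).
\]
\item There are $\epsilon_0,\tau_0,C>0$ such that, if $E(I)\le\epsilon_0$, then $y$ is strong on $[t-\tau_0,t]$ and $\|z\|_{W([t-\tau_0,t])}^2\le CE(I)$.
\end{enumerate}
\end{lem}

We call the pair in (2) the \emph{outgoing ramp} if $\chi$ increases, and the \emph{incoming ramp} if $\chi$ decreases. The first leads from $\by$ to the trajectory $y$, and the second from $y$ to $\by$.

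\begin{proof}
Write $E=E(I)$. There is an energy time in $(t-1,t-\frac12)$ at which $\|z\|^2\le2E$. By \eqref{energy}, $\int_{t-1/2}^t\|z\|_V^2\le C_1E$. Hence each subinterval of $[t-\frac12,t]$ of length $h$ contains an energy time $s$ with
\begin{equation}\label{good}
\|z(s)\|_V^2\le C_1E/h.
\end{equation}

For (1), take such an $s$ in $[t-\frac12,t-\frac14]$. Theorem \ref{classical} applies with an $M$ depending only on $K$. So $y$ is strong on $I'=[s,s+\tau_K]$, where $\tau_K=\min\{\frac14,\tau(M)\}$, and $\|y\|_{W(I')}\le C(M)$. On $I'$ we have
\[
z_t+\mu Az+B(y,z)+B(z,\by)=v,
\]
and Lemma \ref{linear}, with \eqref{B} and \eqref{good}, gives the estimate.

For (2), equation \eqref{zeq} yields $v_\chi=\chi v+\chi'z+(\chi^2-\chi)B(z)$. Moreover,
\[
\int_{I'}\|B(z)\|^2\le C\|z\|_{W(I')}^4\le CC_K^2KE.
\]
The claim follows after enlarging $C_K$.

For (3), let $M_0=2\|\by\|_V^2+2\|\bu\|^2+2$ and $\tau_0=\min\{\frac14,\frac12\tau(M_0)\}$. Choose $s\in[t-2\tau_0,t-\tau_0]$ as in \eqref{good}. If $(1+C_1/\tau_0)E\le1$, Theorem \ref{classical} applies on $[s,t]$ with $M=M_0$, and we conclude as in (1).
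\end{proof}

\section{Optimal control problems and existence of solutions}

Let $k>0$ and $x^d\in H$. The running cost is
\[
L(y,u)=\tfrac12\|y-x^d\|^2+\tfrac k2\|u\|^2.
\]
A target in $L^2$ may be replaced by its projection on $H$, since this changes $L$ by a constant.

\subsection{Evolutionary optimal control problem}

Given $y_0,q_0\in H$, we minimize
\begin{equation}\label{JT}
J^T(y,u)=\int_0^TL(y,u)\,dt+(q_0,y(T))
\end{equation}
among the admissible pairs on $[0,T]$ with $y(0)=y_0$. Minimizing over pairs is the usual device when the state may not be unique, see \cite{F}. For $N=2$ the control determines the state, and this is the problem of \cite{Z}.

\begin{thm}
For all $y_0,q_0\in H$ and $T>0$, there is an optimal pair for \eqref{JT}.
\end{thm}

\begin{proof}
By \eqref{EI}, $\|y(t)\|^2+\mu\int_0^t\|y\|_V^2\le\|y_0\|^2+C\int_0^t\|u\|^2$. So $J^T$ is bounded below. Along a minimizing sequence, $u_n$ is bounded in $L^2(0,T;H)$, $y_n$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, and $\pa_ty_n$ in $L^{4/3}(0,T;V')$.

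Passing to a subsequence, $u_n\rightharpoonup u$, and $y_n\to y$ weakly in $L^2(0,T;V)$ and strongly in $L^2(0,T;H)$. Also $y_n(t)\to y(t)$ weakly in $H$ for every $t$, and strongly for $t=0$ and almost every $t$. These convergences preserve \eqref{NS} and \eqref{EI}, and $J^T$ is lower semicontinuous under them.
\end{proof}

\subsection{Stationary optimal control problem}

A \emph{stationary optimum} is a minimizer of $L$ among the stationary pairs. One exists, because by \eqref{stat} the states of a minimizing sequence are bounded in $D(A)$, and so precompact in $V$. Comparison with the pair $(0,0)$ shows that every stationary optimum satisfies
\begin{equation}\label{apriori}
\|\by-x^d\|^2+k\|\bu\|^2\le\|x^d\|^2.
\end{equation}

\subsubsection{First-order necessary optimality conditions}

A \emph{stationary extremal} is a triple $(\by,\bu,\bq)$, with $\by,\bq\in D(A)$, such that
\begin{equation}\label{SOS}
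\mu A\by+B(\by)=\bu,\qquad \cA^*\bq=\by-x^d,\qquad \bq=-k\bu.
\end{equation}
By \eqref{B} and interpolation, it satisfies
\begin{equation}\label{qbound}
\|A\bq\|\le C\big(\|\by-x^d\|+\|A\by\|^2\|\bq\|\big),\qquad C=C(\Om,\mu).
\end{equation}

\begin{thm}
Every stationary optimum is a stationary extremal, with $\bq=-k\bu$.
\end{thm}

\begin{proof}
Differentiating $y\mapsto L(y,\mu Ay+B(y))$ on $D(A)$ gives $(\bq,\cA\zeta)=(\by-x^d,\zeta)$ for all $\zeta\in D(A)$. For large $\sigma$, let $q\in D(A)$ solve $(\cA^*+\sigma)q=\by-x^d+\sigma\bq$. Then $q-\bq$ is orthogonal to $(\cA+\sigma)D(A)=H$. So $\bq=q$.
\end{proof}

\subsubsection{Second order conditions}

Fix a stationary extremal, and put
\[
\bL=L(\by,\bu),\qquad \ell(z,v)=\tfrac12\|z\|^2+\tfrac k2\|v\|^2-b(z,z,\bq).
\]
Note that $|\ell(z,v)|\le C(\|z\|_V^2+\|v\|^2)$. Because $B$ is quadratic, the second order expansion of the cost has no remainder, and it is valid for weak solutions.

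\begin{lem}
Every admissible pair on $[t_0,t_1]$ satisfies
\begin{equation}\label{identity}
\int_{t_0}^{t_1}\big(L(y,u)-\bL\big)=\int_{t_0}^{t_1}\ell(z,v)+\big(\bq,z(t_0)-z(t_1)\big),
\end{equation}
\begin{equation}\label{garding}
\int_{t_0}^{t_1}\ell(z,v)\ge\int_{t_0}^{t_1}\Big(\frac{k\mu}8\|z\|_V^2+\frac k4\|v\|^2-C\|z\|^2\Big)+\frac k4\big(\|z(t_1)\|^2-\|z(t_0)\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
Testing \eqref{zeq} with $\bq$ and using \eqref{SOS}, we find
\[
\frac d{dt}(z,\bq)=-(z,\by-x^d)-k(v,\bu)-b(z,z,\bq)=\ell(z,v)-\big(L(y,u)-\bL\big).
\]
This is \eqref{identity}. For \eqref{garding}, bound one half of $\frac k2\int\|v\|^2$ from below by \eqref{energy}, and use $|b(z,z,\bq)|\le\frac{k\mu}8\|z\|_V^2+C\|z\|^2$.
\end{proof}

We now define
\begin{equation}\label{Theta}
\Theta=\Theta(\by)=\sup\frac{\int\big(2b(z,\bu,z)-\|v\|^2\big)\,dt}{\int\|z\|^2\,dt},
\end{equation}
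where the supremum runs over all cycles, of any length, with $z\not\equiv0$. The definition involves neither $k$ nor $x^d$. Since $b(z,z,\bq)=kb(z,\bu,z)$, we have
\begin{equation}\label{ratio}
\inf_{\text{cycles}}\frac{\int(L-\bL)}{\int\|z\|^2}=\inf_{\text{cycles}}\frac{\int\ell}{\int\|z\|^2}=\frac{1-k\Theta}2 .
\end{equation}
In particular $\Theta$ is finite, by \eqref{garding}. If $k\Theta<1$, a convex combination of \eqref{ratio} and \eqref{garding} gives $\delta>0$ such that
\begin{equation}\label{coercive}
\int(L-\bL)=\int\ell(z,v)\ge\delta\int\big(\|z\|^2+\|z\|_V^2+\|v\|^2\big)\qquad\text{for every cycle.}
\end{equation}
In this case $(\by,\bu)$ is the only stationary optimum.

\section{Turnpike property for the Navier--Stokes problem in dimensions two and three}

We keep a stationary extremal fixed. In this section the constants may depend on $\Om,\mu,k,x^d$, on the extremal and on the rate $\gamma$. They never depend on $T$, $y_0$, $q_0$ or the optimal pair. The size of the data is measured by
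\[
D=1+\|y_0\|^2+\|q_0\|^2.
\]

The formal optimality system of \eqref{JT} is
\begin{equation}\label{OS}
y_t+\mu Ay+B(y)=-q/k,\qquad -q_t+\mu Aq+B'(y)^*q=y-x^d.
\end{equation}
With $\varphi=q-\bq$ and $Z=(z,\varphi)$, it becomes $Z_t=\cH Z+\mathcal R(Z)$, where
\[
\cH Z=\big(-\cA z-\varphi/k,\ \cA^*\varphi-z+B'(z)^*\bq\big),\qquad \mathcal R(Z)=\big(-B(z),\ B'(z)^*\varphi\big).
\]
By \eqref{B},
\begin{equation}\label{R}
\|\mathcal R(Z)\|\le C\|z\|_V\|AZ\|.
\end{equation}
We regard $\cH$ as an operator in the complexification of $H\times H$, with domain $D(A)\times D(A)$. Its spectral gap is
\[
\gamma_*=\inf\{|\mathrm{Re}\,\lambda|:\lambda\text{ is an eigenvalue of }\cH\}.
\]

\begin{lem}\label{hyperbolic}
Assume $k\Theta<1$. Then $\gamma_*>0$. For $0<\gamma<\gamma_*$ there is $C$ such that
\begin{equation}\label{weighted}
\int_\R e^{-2\gamma|t-s|}\|AZ\|^2dt\le C\int_\R e^{-2\gamma|t-s|}\|Z_t-\cH Z\|^2dt
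\end{equation}
for all $s\in\R$ and all compactly supported $Z$ with components in $H^1(\R;H)\cap L^2(\R;D(A))$.
\end{lem}

\begin{proof}
Write $\cH=\cH_0+\cH_1$, where $\cH_0=\mathrm{diag}(-\mu A,\mu A)$. This operator is self-adjoint with compact resolvent, and $\|\cH_1Z\|\le C\|Z\|^{1/2}\|AZ\|^{1/2}$. For $\lambda=\beta+i\omega$ with $|\omega|>|\beta|$, we have
\[
\|(\lambda-\cH_0)^{-1}\|\le|\omega|^{-1},\qquad \|\cH_0(\lambda-\cH_0)^{-1}\|\le3,
\]
so $\|\cH_1(\lambda-\cH_0)^{-1}\|\le C|\omega|^{-1/2}$. By a Neumann series, $\cH$ has compact resolvent and finitely many eigenvalues in each strip $|\mathrm{Re}\,\lambda|\le\gamma$. Moreover $A(\lambda-\cH)^{-1}$ is uniformly bounded on the strip when it contains no eigenvalue.

Suppose that $\cH$ has an eigenvalue on the imaginary axis. Then $Z_t=\cH Z$ has a nonzero real periodic solution $(\zeta,\phi)$, possibly constant. Since $\frac d{dt}(\zeta,\phi)=-2\ell(\zeta,-\phi/k)$, the integral of $\ell(\zeta,-\phi/k)$ over a period is zero. Now $z=h\zeta$, $v=-h\phi/k+h^2B(\zeta)$ defines a cycle. We insert it in \eqref{coercive}, divide by $h^2$ and let $h\to0$. This gives $\zeta=\phi=0$, a contradiction. Hence $\gamma_*>0$.

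Let $f=Z_t-\cH Z$, and split it as $f_+=f\mathbf 1_{t>s}$ and $f_-=f\mathbf 1_{t<s}$. Let $\hat f_\pm$ be the two-sided Laplace transforms. The functions $(\lambda-\cH)^{-1}\hat f_\pm(\lambda)$ are holomorphic for $|\mathrm{Re}\,\lambda|<\gamma_*$. By the theorems of Paley--Wiener and Plancherel, they are the transforms of functions $Z_\pm$ such that
\[
\int_\R e^{-2\beta(t-s)}\|AZ_\pm\|^2dt\le C\int_\R e^{-2\beta(t-s)}\|f_\pm\|^2dt\qquad\text{for all }|\beta|\le\gamma,
\]
and $Z=Z_++Z_-$. Take $\beta=\pm\gamma$ for $Z_\pm$. The weight is then at least $e^{-2\gamma|t-s|}$ everywhere, with equality on the support of $f_\pm$. This proves \eqref{weighted}.
\end{proof}

The next two lemmas bound the cost from above and from below.

\begin{lem}\label{upper}
For every $y_0\in H$ there is a pair on $[0,\infty)$, admissible on each $[0,T]$, which starts at $y_0$, equals $(\by,\bu)$ for large $t$, and satisfies $J^T\le T\bL+CD$ for all $T$ and $q_0$.
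\end{lem}

\begin{proof}
Start with $u=0$. By \eqref{EI}, $\|y(t)\|\le\|y_0\|$ and $\int\|y\|^2\le C\|y_0\|^2$. So there is a window $I\subset[0,2+C\|y_0\|^2]$ with $\int_I\|y\|^2\le1$. On it, $E(I)\le2+2\|\by\|^2+\|\bu\|^2$. We follow the incoming ramp of this window and then stay at $(\by,\bu)$. The integral of $L$ up to the end of the ramp is at most $C(1+\|y_0\|^2)$, and the norm of the state never exceeds $\|y_0\|+\|\by\|$.
\end{proof}

\begin{lem}\label{lower}
Assume $k\Theta<1$. There are $c,C>0$ such that every admissible pair on $[0,T]$ satisfies
\[
\int_0^T(L-\bL)\ge cE([0,T])-C.
\]
\end{lem}

\begin{proof}
By Young's inequality, $L-\bL\ge2c_0(\|z\|^2+\|v\|^2)-C_0$ for some $c_0,C_0>0$. Put $K=C_0/c_0$. Call a window $I=[j,j+1]\subset[0,T]$, with $j$ an integer, \emph{large} if $E(I)>K$. On a large window, $\int_I(L-\bL)\ge c_0E(I)$. On any interval $I$ of length at most one, $\int_I(L-\bL)\ge c_0E(I)-C_0$. This proves the lemma if at most one of these windows is not large.

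Otherwise, apply Lemma \ref{cut} to the first and the last window which are not large. Let $I_1',I_2'$ be the resulting intervals, and $I_m$ the interval between them. The outgoing ramp on $I_1'$, the given pair on $I_m$, and the incoming ramp on $I_2'$ form a cycle. The integral of $L$ over the ramps is bounded by a constant. Hence \eqref{coercive} gives
\[
\int_{I_m}(L-\bL)\ge\delta E(I_m)-C.
\]
The rest of $[0,T]$ consists of large windows and at most three intervals of length at most one. Adding the estimates finishes the proof.
\end{proof}

We come to the main result.

\begin{thm}\label{main}
Let $N\in\{2,3\}$, and let $(\by,\bu,\bq)$ be a stationary extremal. For $y_0,q_0\in H$ and $T>0$, let $(y^T,u^T)$ be any optimal pair for \eqref{JT}, and put $q^T=-ku^T$.

\smallskip
\noindent{\rm(a)} Assume $k\Theta<1$, and let $0<\gamma<\gamma_*$. There is a constant $C$, independent of $y_0$, $q_0$, $T$ and the optimal pair, such that
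\begin{equation}\label{TP1}
\|y^T(t)-\by\|\le e^{CD}\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big)\qquad\text{for all }t\in[0,T].
\end{equation}
Let $T_0=CD$. If $T>2T_0$, then $y^T$ and $q^T$ belong to $W([T_0,T-T_0])$. On this interval they solve \eqref{OS} and satisfy
\begin{equation}\label{TP2}
\|y^T(t)-\by\|_V+\|q^T(t)-\bq\|_V\le C\big(e^{-\gamma(t-T_0)}+e^{-\gamma(T-T_0-t)}\big).
\end{equation}
If $N=2$, the bound \eqref{TP1} holds also for $\|q^T(t)-\bq\|$.

\smallskip
\noindent{\rm(b)} Assume $k\Theta>1$. There is $c>0$ such that, for all $y_0,q_0\in H$,
\[
\limsup_{T\to\infty}\frac{J^T(y^T,u^T)}T\le\bL-c,\qquad \liminf_{T\to\infty}\frac1T\int_0^T\|y^T-\by\|^2dt\ge c.
\]
\end{thm}

\begin{proof}
We omit the superscript $T$. Steps 1 to 5 prove (a).

\smallskip
\emph{Step 1. A bound independent of $T$.} By \eqref{energy}, $\|y(T)\|^2\le CD+CE([0,T])$. Lemmas \ref{upper} and \ref{lower} give
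\[
cE([0,T])\le CD+\|q_0\|\,\|y(T)\|.
\]
Using Young's inequality, and then \eqref{energy} again, we obtain
\begin{equation}\label{total}
E([0,T])+\sup_{[0,T]}\|z\|^2+\int_0^T\|z\|_V^2\le C_2D.
\end{equation}

\emph{Step 2. There are no excursions in the middle.} Let $\epsilon\in(0,1]$ be a small number, which will be fixed independently of the data. Until then, the constants do not depend on $\epsilon$. Put $n=\lceil C_2D/\epsilon\rceil$, and suppose $T>2n+6$.

By \eqref{total}, each of $[0,n]$ and $[T-n,T]$ contains a window on which $E\le\epsilon$. Apply Lemma \ref{cut}, with $K=1$, to these two windows. Let $I_1',I_2'$ be the resulting intervals, and $I_m\supset[n,T-n]$ the interval between them. On $I_1'$ and $I_2'$ the integral of $|\ell|$ is at most $C\epsilon$, both for the optimal pair and for the ramps.

Modify the optimal pair by using the incoming ramp on $I_1'$, the pair $(\by,\bu)$ on $I_m$, and the outgoing ramp on $I_2'$. By Remark \ref{glue} the new pair is admissible, and it has the same states at $0$ and $T$. Optimality and \eqref{identity} imply
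\[
\int_{I_m}\ell(z,v)\le C\epsilon.
\]
On the other hand, the outgoing ramp on $I_1'$, the optimal pair on $I_m$, and the incoming ramp on $I_2'$ form a cycle. So \eqref{coercive} gives $\delta E(I_m)\le\int_{I_m}\ell(z,v)+C\epsilon$. Therefore
\begin{equation}\label{small}
E([n,T-n])\le C\epsilon.
\end{equation}
For small $\epsilon$, part (3) of Lemma \ref{cut} applies to every window in $[n,T-n]$. Thus $y$ is strong on $I_*=[n+1,T-n]$, and
\begin{equation}\label{smallz}
\|z\|_{W(I)}^2\le C\epsilon\qquad\text{for every window }I\subset I_*.
\end{equation}

\emph{Step 3. The adjoint equation.} Write $\Lambda\zeta=\zeta_t+\mu A\zeta+B'(y)\zeta$. Let $\zeta\in W(I_*)$ vanish at both ends of $I_*$. Replacing $y$ by $y+h\zeta$ on $I_*$ gives an admissible competitor, whose control there is $u+h\Lambda\zeta+h^2B(\zeta)$. Differentiating its cost at $h=0$ yields $\int(q,\Lambda\zeta)=\int(y-x^d,\zeta)$. Subtracting \eqref{SOS}, we find for $\varphi=q-\bq=-kv$ that
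\begin{equation}\label{veryweak}
\int_{I_*}(\varphi,\Lambda\zeta)=\int_{I_*}(g,\zeta),\qquad g=z-B'(z)^*\bq,\qquad \|g\|\le C\|z\|_V.
\end{equation}

Let $I=[t-1,t+2]\subset I_*$. Let $\chi$ be piecewise affine, equal to $1$ on $[t,t+1]$ and to $0$ outside $I$, with $|\chi'|\le1$. By Lemma \ref{linear} there is $\psi\in W(I)$ with
\[
-\psi_t+\mu A\psi+B'(y)^*\psi=\chi g-\chi'\varphi,\qquad\psi(t+2)=0.
\]
By \eqref{small} and \eqref{smallz}, $\|\psi\|_{W(I)}^2\le C\epsilon$. For $\zeta\in W(I)$ with $\zeta(t-1)=0$, we use $\chi\zeta$ in \eqref{veryweak} and get $\int_I(\chi\varphi-\psi,\Lambda\zeta)=0$. By Lemma \ref{linear}, $\Lambda\zeta$ ranges over all of $L^2(I;H)$. Hence $\chi\varphi=\psi$.

It follows that \eqref{OS} holds on $[n+2,T-n-1]$, and that $Z=(z,\varphi)$ satisfies $\|Z\|_{W(I)}^2\le C\epsilon$ for each window $I$ in this interval.

\smallskip
\emph{Step 4. Exponential decay.} Now let $\chi$ be piecewise affine, equal to $1$ on $[n+3,T-n-2]$ and to $0$ outside $[n+2,T-n-1]$, with $|\chi'|\le1$. By \eqref{R} and \eqref{smallz},
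\[
(\chi Z)_t-\cH(\chi Z)=\chi'Z+\chi\mathcal R(Z),\qquad\|\chi\mathcal R(Z)\|^2\le C\epsilon\|A(\chi Z)\|^2.
\]
Apply \eqref{weighted} to $\chi Z$, and fix $\epsilon$ so small that the last term is absorbed by the left side. Put $T_0=n+3$, so that $T_0\le CD$. For $s\in[T_0,T-T_0]$ we obtain
\[
\int_s^{s+1}\|AZ\|^2\le C\big(e^{-2\gamma(s-T_0)}+e^{-2\gamma(T-T_0-s)}\big).
\]
The equation gives $\|Z_t\|\le C\|AZ\|$ on $[s,s+1]$, and
\[
\|Z(s)\|_V^2\le C\int_s^{s+1}\big(\|Z_t\|^2+\|AZ\|^2\big).
\]
This proves \eqref{TP2}, which remains true when $T_0$ is increased to $CD$.

\smallskip
\emph{Step 5. The two layers.} For $T_0<t<T-T_0$, \eqref{TP1} follows from \eqref{TP2}. For the other values of $t$, which fill $[0,T]$ if $T\le2T_0$, we have $e^{-\gamma t}+e^{-\gamma(T-t)}\ge e^{-\gamma T_0}$. There \eqref{TP1} follows from \eqref{total}.

Let $N=2$. The classical first-order conditions \cite{AT,TW} say that $q=-ku$ is the weak solution of the second equation of \eqref{OS} on all of $(0,T)$, with $q(T)=q_0$. Since $|b(q,y,q)|\le C\|q\|\|q\|_V\|y\|_V$ in dimension two,
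\[
-\frac d{dt}\|q\|^2\le C\|y\|_V^2\|q\|^2+C\|y-x^d\|^2.
\]
By \eqref{total}, the integral of $\|y\|_V^2+\|y-x^d\|^2$ over an interval of length at most $2T_0$ is bounded by $CD$. We apply Gronwall's inequality backwards from $T$. If $T>2T_0$, we also apply it backwards from $T_0$, where \eqref{TP2} is available. This gives $\|q\|\le e^{CD}$ in the layers, and (a) is proved.

\smallskip
\emph{Step 6. Proof of} (b). By \eqref{ratio}, some cycle has mean cost $\bL-c_1$ with $c_1>0$. Extend it periodically. Starting from $y_0$, we reach $\by$ by Lemma \ref{upper}, join the periodic pair by an outgoing ramp, and then follow it. The state stays bounded in $H$. Hence the optimal pairs satisfy
\[
J^T(y,u)\le T(\bL-c_1)+O(1)\qquad\text{as }T\to\infty.
\]
On the other hand, \eqref{identity} and \eqref{garding} give
\begin{align*}
J^T(y,u)-T\bL&\ge-C\int_0^T\|z\|^2+\frac k4\|z(T)\|^2+(q_0-\bq,z(T))-CD\\
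&\ge-C\int_0^T\|z\|^2-C'D.
\end{align*}
The two inequalities prove (b).
\end{proof}

\begin{rem}
For $N=3$ we claim neither uniqueness of the optimal pair nor regularity inside the two layers. The proof needs neither, because the competitors of Steps 2 and 3 coincide with the optimal pair before and after the modification. The fact that the control acts on all of $\Om$ is essential in constructing them.
\end{rem}

\section{Conditions for the turnpike property}

We first give conditions for $k\Theta<1$ which can be checked on the stationary extremal or on the data. As in \cite{Z}, let
\[
\mathcal M(y)=\sup_{z\in V\setminus\{0\}}\frac{|b(z,z,y)|}{\|z\|_V^2}\le c_\Om\|y\|_V.
\]

\begin{thm}\label{criteria}
Let $N\in\{2,3\}$. A stationary extremal satisfies $k\Theta<1$ in each of the following cases.
\begin{enumerate}
\item The eigenvalues of the matrix $\nabla\bq+(\nabla\bq)^T$ are bounded below, almost everywhere in $\Om$, by a constant greater than $-1$.
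\item $\nu:=\mu-\mathcal M(\by)>0$ and $2c_\Om\|\by-x^d\|\le k\lambda_1^{3/2}\nu^3$.
\item It is a stationary optimum, and $\|x^d\|\le c\min\{k^{1/2}\mu^2,k\mu^3\}$, where $c>0$ depends only on $\Om$.
\item It is a stationary optimum, $x^d\in D(A)$ and $k\le k_1$, where $k_1>0$ depends only on $\Om$, $\mu$ and $\|Ax^d\|$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\lambda\ge0$. We have $\|v\|^2\ge2\lambda(v,z)-\lambda^2\|z\|^2$. On a cycle, \eqref{REI} gives $\int(v,z)\ge\int(\mu\|z\|_V^2+b(z,\by,z))$. Therefore
\begin{equation}\label{background}
\Theta\le\lambda^2+2\sup_{z\in V,\ \|z\|=1}\big\{b(z,\bu-\lambda\by,z)-\lambda\mu\|z\|_V^2\big\}.
\end{equation}

For (1), take $\lambda=0$ and note that $2kb(z,\bu,z)=-\int_\Om z\cdot(\nabla\bq+(\nabla\bq)^T)z$.

For (2), test the adjoint equation with $\bq$. This gives $\nu\sqrt{\lambda_1}\|\bq\|_V\le\|\by-x^d\|$, and so $\mathcal M(\bu)\le\frac12\nu^2\lambda_1$. With $\lambda=\nu\lambda_1$, the expression in braces is at most $(\mathcal M(\bu)-\lambda\nu)\|z\|_V^2\le-\frac12\lambda^2$. Hence $\Theta\le0$.

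For (3), if $c$ is small, \eqref{apriori} and \eqref{stat} give $\mathcal M(\by)\le\mu/2$ and then the inequality in (2).

For (4), let $k\le1$, and compare with the stationary pair whose state is $x^d$. This gives $\|\bu\|\le C$ and $\|\by-x^d\|\le Ck^{1/2}$, with $C=C(\Om,\mu,\|Ax^d\|)$. Then $\|\bq\|\le Ck$. By \eqref{stat} and \eqref{qbound}, $\|A\by\|\le C$ and $\|A\bq\|\le Ck^{1/2}$. So \eqref{agmon} yields $\|\bu\|_{L^\infty}=k^{-1}\|\bq\|_{L^\infty}\le Ck^{-3/8}$. Taking $\lambda=1$ in \eqref{background}, we conclude that
\[
k\Theta\le k+\frac k{2\mu}\|\bu-\by\|_{L^\infty}^2\le Ck^{1/4}.\qedhere
\]
\end{proof}

\begin{rem}
Case (2) is the setting of \cite[Theorem 4.1]{Z}, with the tracking term measured in $L^2$ instead of $V$. Theorem \ref{main} thus removes from that result the three conditions on $y_0$ and $q_0$, and gives the estimate for every minimizer. We do not claim the endpoint rate $\gamma=\gamma_*$. Cases (1) and (4) do not require $\by$ to be stable, nor to be the only stationary flow with force $\bu$.
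\end{rem}

Next we show that the undecided case $k\Theta=1$ is exceptional. Let $\mathcal T$ be the set of $(x^d,k)\in H\times(0,\infty)$ for which some stationary extremal has $k\Theta<1$. Let $\mathcal F$ be the set of $(x^d,k)$ for which some cycle has mean cost below the stationary minimum. On $\mathcal T$ the stationary optimum is unique, and part (a) of Theorem \ref{main} applies to it. On $\mathcal F$, by \eqref{ratio}, part (b) applies to every stationary extremal.

\begin{thm}\label{generic}
Let $N\in\{2,3\}$. The sets $\mathcal T$ and $\mathcal F$ are open and disjoint, and their union is dense in $H\times(0,\infty)$.
\end{thm}

\begin{proof}
They are disjoint by \eqref{coercive}. By \eqref{apriori}, the stationary minimum is a locally Lipschitz function of $(x^d,k)$. Hence $\mathcal F$ is open.

Let $(x^d,k)\notin\mathcal F$, and let $(\by,\bu)$ be a stationary optimum. By \eqref{ratio}, $k\Theta(\by)\le1$. For $0<\theta<1$, the triple $(\by,\bu,\theta\bq)$ is a stationary extremal for the parameters $(\by+\theta(x^d-\by),\theta k)$. These belong to $\mathcal T$, because $\theta k\Theta(\by)<1$. Letting $\theta\to1$ proves the density.

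Finally, let $(x^d_n,k_n)\to(x^d,k)\in\mathcal T$, and let $(\by_n,\bu_n,\bq_n)$ be corresponding stationary optima. By \eqref{apriori}, \eqref{stat} and \eqref{qbound}, $\by_n$ and $\bq_n$ are bounded in $D(A)$. Also $L(\by_n,\bu_n)\to\bL$, so \eqref{coercive} gives $\by_n\to\by$ in $V$ and $\bu_n\to\bu$ in $H$. The state equation and \eqref{B} then give $\by_n\to\by$ in $D(A)$. By interpolation, $\bq_n\to\bq$ in $V$.

Let $(\by_n+z,\bu_n+v)$ be any cycle, and put $\tilde v=v+B'(\by-\by_n)z$. Then $(\by+z,\bu+\tilde v)$ is also a cycle. Indeed, \eqref{zeq} is preserved, and so is \eqref{REI}, because
\[
(\tilde v,z)-b(z,\by,z)=(v,z)-b(z,\by_n,z).
\]
Let $\ell_n$ be the form $\ell$ of the $n$-th problem. By \eqref{B}, there are $\eta_n\to0$, independent of the cycle, with
\[
|\ell_n(z,v)-\ell(z,\tilde v)|\le\eta_n\big(\|z\|_V^2+\|\tilde v\|^2\big).
\]
Once $\eta_n\le\delta$, \eqref{coercive} yields $\int\ell_n(z,v)\ge\delta\int\|z\|^2$. So $k_n\Theta(\by_n)<1$, and $\mathcal T$ is open.
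\end{proof}

\section{Failure of the turnpike property for the three-dimensional Navier--Stokes problem}

For the semilinear heat equation with a nondecreasing nonlinearity and a control acting everywhere, the averaged optimal cost tends to the stationary minimum for every bounded target \cite{P}. We show that the corresponding statement is false here. Hence the hypothesis of Theorem \ref{main}(a) cannot be replaced by stationary optimality.

\begin{thm}\label{failure}
There is an absolute constant $\kappa_0>0$ with the following property. If $\Om\subset\R^3$ contains a ball of radius $\rho$, and $k\mu^2\le\kappa_0\rho^4$, then $(x^d,k)\in\mathcal F$ for some $x^d\in H$.
\end{thm}

The target is a long columnar vortex placed along a fast uniform stream. Seen from the stream, stationary flows are nearly independent of the axial variable, so they obey the two-dimensional enstrophy balance. Travelling waves are free from this constraint.

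We first work in $\R^3$, with $\mu=1$ and $x=(x_1,x')$. The equation for the perturbation $p$ of the stream $Ue_1$ is
\begin{equation}\label{stream}
p_t-\Delta p+U\pa_1p+(p\cdot\nabla)p+\nabla\pi=f,\qquad\Div p=0.
\end{equation}

\begin{lem}\label{whole}
There are $k_0,U>0$ and a compactly supported divergence-free field $\xi_U\in L^2(\R^3)$ with the following property. Let $j(p,f)=\frac12\|p-\xi_U\|^2+\frac{k_0}2\|f\|^2$, and let $j_U$ be the infimum of $j$ over the time-independent weak solutions $(p,f)\in H^1\times L^2$ of \eqref{stream}. Then \eqref{stream} has a smooth time-periodic solution, compactly supported in space, along which the mean of $j$ is less than $j_U$.
\end{lem}

\begin{proof}
Call $w=\curl(\psi(x')e_1)$ \emph{circular} if $\psi\in C_c^\infty(\R^2)$ is radial. If $w$ is circular, so is $\Delta w$. If $w$ and $\tilde w$ are circular, the fields $(w\cdot\nabla)\tilde w$ and $(\nabla w)^T\tilde w$ are radial multiples of $(0,x')$. Hence they are gradients of functions in $C_c^\infty(\R^2)$.

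\smallskip
\emph{Step 1. A negative second variation.} We claim that there are a circular $w$ and $\zeta=\curl a$, with $a\in C_c^\infty(\R^3)$, such that
\[
Q(w,\zeta):=\int\big|-\Delta\zeta+(w\cdot\nabla)\zeta+(\zeta\cdot\nabla)w\big|^2+2\int(\zeta\cdot\nabla)\Delta w\cdot\zeta<0.
\]
We use the lift-up effect in shear flows \cite{EP}. Take $0\ne\phi=\phi(x_1,x_2)\in C_c^\infty(\R^2)$, put $\beta=e^{-x_2}\Delta\phi$, and let
\[
w^0=Ge^{x_2}e_3,\qquad a^0=(0,\phi,-G^{-1}\beta),\qquad \zeta^0=\curl a^0=(-G^{-1}\pa_2\beta,\,G^{-1}\pa_1\beta,\,\pa_1\phi).
\]
Then $\Delta w^0=w^0$, $(w^0\cdot\nabla)\zeta^0=0$ and $(\zeta^0\cdot\nabla)w^0=\Delta\zeta^0_3\,e_3$. So the value of $Q(w^0,\zeta^0)$ per unit length in $x_3$ is
\[
G^{-2}\|\nabla\Delta\beta\|_{L^2(\R^2)}^2-2\|\nabla\pa_1\phi\|_{L^2(\R^2)}^2.
\]
Fix $G$ so that this is negative. Let $a=\chi(x_3)a^0$, where the cutoff $\chi$ equals $1$ on a long interval and has transitions of fixed shape. The transitions contribute a fixed amount, so $Q(w^0,\curl a)<0$ if the interval is long enough.

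Let $r$ be the distance to the axis $\{x_2=-R,\ x_3=0\}$, and $e_\theta$ the angular unit vector around it. As $R\to\infty$, the field $Ge^{r-R}e_\theta$ tends to $w^0$ in $C^3$ on the support of $a$. We fix a large $R$, cut this field off in $r$ away from the support of $a$, and translate the axis to $\{x'=0\}$. The claim follows.

\smallskip
\emph{Step 2. A cheap flow, periodic in $x_1$.} Fix $k_0>0$ with $\|\zeta\|^2+k_0Q(w,\zeta)<0$, and let $\xi=w+k_0\Delta^2w$. Then $w$ minimizes the convex functional below, so that
\begin{equation}\label{m}
m:=\min_{\tilde w\in H^2(\R^2)}\int_{\R^2}\Big(\frac12|\tilde w-\xi|^2+\frac{k_0}2|\Delta\tilde w|^2\Big)=\int_{\R^2}\Big(\frac12|w-\xi|^2+\frac{k_0}2|\Delta w|^2\Big).
\end{equation}
Extend $a$ and $\zeta$ periodically in $x_1$, with a period $l$ larger than the diameter of the support of $a$. Write $(w\cdot\nabla)w=-\nabla\pi^0$ with $\pi^0\in C_c^\infty(\R^2)$, and put
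\[
p^0=w+h\zeta,\qquad f^0=-\Delta p^0+(p^0\cdot\nabla)p^0+\nabla\pi^0.
\]
Integrating over one period, we find
\[
\int\Big(\frac12|p^0-\xi|^2+\frac{k_0}2|f^0|^2\Big)=lm+\frac{h^2}2\big(\|\zeta\|^2+k_0Q(w,\zeta)\big)+O(h^3).
\]
The term of order $h$ vanishes by the choice of $\xi$, and because $(w\cdot\nabla)\Delta w-(\nabla w)^T\Delta w$ is a gradient. We fix a small $h\ne0$. The cost per unit length is then a number $m'<m$.

\smallskip
\emph{Step 3. The time-periodic solution.} We have $p^0=\curl\alpha$, where $\alpha=\psi e_1+ha$. For $S,U\ge1$, let $\chi\in C_c^\infty(-1,S+1)$ equal $1$ on $[0,S]$, with derivatives bounded independently of $S$. Put
\[
\xi_U=\mathbf 1_{(0,US)}(x_1)\,\xi(x'),\qquad p=\curl\big[\chi(x_1/U)\,\alpha(x-Ute_1)\big],\qquad\pi=\chi(x_1/U)\pi^0,
\]
and define $f$ by \eqref{stream}. The field $\xi_U$ is divergence-free because $\xi_1=0$.

We have $p_t+U\pa_1p=\curl[\chi'(x_1/U)\alpha(x-Ute_1)]$. So $p$ and $f$ are bounded independently of $S$ and $U$, and they are supported in the product of $[-U,U(S+1)]$ and a fixed disc. For $0<x_1<US$ they are translates of $p^0$ and $f^0$. The mean of $j$ over the period $l/U$ is therefore at most $U(Sm'+C)$, with $C$ independent of $S$ and $U$. Fix $S$ such that $Sm'+C<Sm$. It remains to prove that
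\begin{equation}\label{liminf}
\liminf_{U\to\infty}j_U/U\ge Sm.
\end{equation}

\emph{Step 4. Compactness of stationary solutions.} Consider time-independent solutions $(p,f)$ with $j(p,f)\le CU$, along a sequence $U\to\infty$. Testing \eqref{stream} with $p$ gives $\|\nabla p\|^2=(f,p)$. Thus $\|p\|_{H^1}^2+\|f\|^2\le CU$.

Take the Fourier transform of \eqref{stream} and project out the pressure. Since $\|p\otimes p\|_{L^1}\le CU$, we get
\[
|\hat p(\kappa)|\le\frac{|\hat f(\kappa)|}{U|\kappa_1|}+C\frac{|\kappa|}{|\kappa_1|}.
\]
Let $M\ge1$. This bound shows that the integral of $|\hat p|^2$ over $\{|\kappa|\le M,\ U|\kappa_1|\ge M^6\}$ is at most $CUM^{-2}$. The $H^1$ bound gives the same over $\{|\kappa|\ge M\}$.

Now set $\tilde p(s,x')=p(Us,x')$ and $\tilde f(s,x')=f(Us,x')$. Then $\tilde p$, $\nabla'\tilde p$ and $\tilde f$ are bounded in $L^2(\R^3)$. We have just shown that the $L^2$ norm of the Fourier transform of $\tilde p$ outside a large box is small, uniformly in $U$. Hence the sequence $\tilde p$ is precompact in $L^2_{loc}(\R^3)$.

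Along a subsequence, $(\tilde p_2,\tilde p_3)\to\tilde w$ weakly in $L^2$ and strongly in $L^2_{loc}$, and $(\tilde f_2,\tilde f_3)\rightharpoonup g$ in $L^2$. In the new variables $\pa_1=U^{-1}\pa_s$. So $\tilde w\in L^2(\R;H^1(\R^2))$ is divergence-free in $x'$. We test \eqref{stream} with fields $\curl(\eta(s,x')e_1)$ and pass to the limit. For $\theta=\curl'\tilde w\in L^2(\R^3)$ this gives
\[
\theta_s+\Div'(\tilde w\theta)-\Delta'\theta=\curl'g
\]
in the sense of distributions, where the primes denote operators in $x'$.

\smallskip
\emph{Step 5. The enstrophy inequality.} Mollify in $x'$. Then
\[
\pa_s\theta_\epsilon+\tilde w\cdot\nabla'\theta_\epsilon-\Delta'\theta_\epsilon=\curl'g_\epsilon+c_\epsilon,\qquad c_\epsilon=\Div'\big(\tilde w\theta_\epsilon-(\tilde w\theta)_\epsilon\big).
\]
The commutator lemma of DiPerna and Lions \cite[Lemma 2.3]{L} states that, for $\tilde w\in H^1(\R^2)$ and $\theta\in L^2(\R^2)$, one has $\|c_\epsilon\|_{L^1}\le C\|\tilde w\|_{H^1}\|\theta\|_{L^2}$ and $c_\epsilon\to0$ in $L^1(\R^2)$. By dominated convergence in $s$, $c_\epsilon\to0$ in $L^1(\R^3)$.

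Let $\tau_M$ be the truncation at the levels $\pm M$, and $\Phi_M$ its primitive vanishing at zero. Multiply the equation by $\tau_M(\theta_\epsilon)$ and integrate in $x'$. The transport term vanishes, and
\[
\frac d{ds}\int_{\R^2}\Phi_M(\theta_\epsilon)+\frac12\int_{\R^2}|\nabla'\tau_M(\theta_\epsilon)|^2\le\frac12\int_{\R^2}|g|^2+M\int_{\R^2}|c_\epsilon|.
\]
Since $0\le\Phi_M(\theta)\le\theta^2/2$, the first integral is an integrable function of $s$. So it tends to zero along some sequences $s\to\pm\infty$. We integrate in $s$, let $\epsilon\to0$, and then let $M\to\infty$. The result is
\[
\|\Delta'\tilde w\|_{L^2(\R^3)}=\|\nabla'\theta\|_{L^2(\R^3)}\le\|g\|_{L^2(\R^3)}.
\]
By weak lower semicontinuity and \eqref{m},
\[
\liminf\frac{j(p,f)}U\ge\int_0^S\!\!\int_{\R^2}\Big(\frac12|\tilde w-\xi|^2+\frac{k_0}2|\Delta'\tilde w|^2\Big)\ge Sm.
\]
This proves \eqref{liminf}. Any sufficiently large $U$ has the required property.
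\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
Fix $k_0$, $U$, $\xi_U$ and the periodic solution $(p,f)$ of Lemma \ref{whole}. Gavrilov \cite{G} proved that there is a nonzero divergence-free field $Y\in C_c^\infty(\R^3)$ such that $(Y\cdot\nabla)Y$ is a gradient. By a translation, a rotation, a dilation and a change of amplitude, we may assume that $Y(0)=Ue_1$ and that $Y$ is supported in the open unit ball.

First let $\mu=1$ and $k=k_0$. Let $\Om_n$ be any sequence of bounded $C^2$ domains containing the balls $B(0,R_n)$, where $R_n\to\infty$. The fields $Y_n=Y(\cdot/R_n)$ converge to $Ue_1$ locally uniformly, and
\[
\|\nabla Y_n\|_{L^\infty}\le CR_n^{-1},\qquad\|\Delta Y_n\|\le CR_n^{-1/2}.
\]
For large $n$, take the target $Y_n+\xi_U$ in $\Om_n$. The state $Y_n+p$ defines a cycle, with control
\[
P\big[f-\Delta Y_n+((Y_n-Ue_1)\cdot\nabla)p+(p\cdot\nabla)Y_n\big].
\]
Its mean cost is at most the mean of $j(p,f)$ plus $o(1)$.

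Let $(Y_n+p_n,u_n)$ be a stationary optimum in $\Om_n$, extended by zero. Its cost is $j(p_n,u_n)$. This is bounded, by comparison with the stationary state $Y_n$. In $\Om_n$ we have
\[
-\Delta p_n+(Y_n\cdot\nabla)p_n+(p_n\cdot\nabla)Y_n+(p_n\cdot\nabla)p_n+\nabla\pi_n=u_n+\Delta Y_n.
\]
Testing with $p_n$ shows that $p_n$ is bounded in $H^1(\R^3)$. By Rellich's theorem, every weak limit of $(p_n,u_n)$ is a time-independent solution of \eqref{stream}. Hence $\liminf j(p_n,u_n)\ge j_U$, and for large $n$ the mean cost of the cycle is below the stationary minimum. The sequence $\Om_n$ was arbitrary. So there is $R_0$ such that, for $\mu=1$ and $k=k_0$, the conclusion holds in every domain containing a ball of radius $R_0$.

For general $\mu$ and $k$, let $\tau=(k/k_0)^{1/2}$ and $\sigma=(\mu\tau)^{1/2}$. The substitution
\[
y(t,x)=\frac\sigma\tau\,\tilde y\Big(\frac t\tau,\frac x\sigma\Big),\qquad u(t,x)=\frac\sigma{\tau^2}\,\tilde u\Big(\frac t\tau,\frac x\sigma\Big),
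\]
with the target scaled like $y$, multiplies $L$ by a constant. It leads to the problem with viscosity $1$ and weight $k_0$ in $\Om/\sigma$. This domain contains a ball of radius $R_0$ when $k\mu^2\le k_0R_0^{-4}\rho^4$.
\end{proof}

\begin{rem}
Since $\mathcal F$ is open, the target in Theorem \ref{failure} can be chosen smooth and compactly supported. This is consistent with case (4) of Theorem \ref{criteria}, where the bound on $k$ depends on the target.
\end{rem}

\end{document}
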